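\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{ass}[thm]{Assumption}
\makeatletter
\@ifundefined{proof}{%
  \newenvironment{proof}{\par\noindent\textit{Proof:}\ }%
    {\hfill$\square$\par}%
}{}
\makeatother

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logdet}{log\,det}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\st}{\text{s.t.}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\el}{\mathcal{E}}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\tR}{\widetilde R}

\title{\LARGE \bf
A Short Proof of the Convex Reformulation of LMI-Based\\
Outer Approximation for Minkowski Sums of Matrix Ellipsoids
}
\author{Claude}
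\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Structured noise bounds in data-driven control take the form of Minkowski sums of linear images of matrix ellipsoids. A linear matrix inequality (LMI) gives a sufficient condition for one matrix ellipsoid to contain such a sum. Kaminaga and Sasahara showed that, when the summands are nonzero and the sum has an interior point, minimizing the volume under this LMI is equivalent to a strictly convex problem in normalized logarithmic weights. This paper gives a simpler, self-contained proof under the same assumptions, including the gradient and Hessian formulas. We first remove the matrix variables by testing the LMI on two complementary subspaces. We then observe that the Kronecker product of the two shape matrices has a positive definite part that does not depend on the weights. With this observation, one completion of the square proves convexity and strict convexity together. The proof uses neither Schur complements nor an analysis of the zero entries of the Hessian. It also shows that the LMI-constrained minimum is attained by exactly one matrix ellipsoid.
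\end{abstract}

\section{INTRODUCTION}

Ellipsoids are a standard model of bounded uncertainty in estimation and control. When several uncertain quantities are added, the possible values form a Minkowski sum, which has to be enclosed in a new ellipsoid if the model is to be kept~\cite{DWP,Halder}. The same need arises for matrix-valued uncertainty in data-driven control. There, the matrix S-procedure produces a controller from a noise bound given by one matrix ellipsoid~\cite{Waarde}, whereas instantaneous bounds, element-wise bounds, and multiple noise sources lead to Minkowski sums~\cite{KSinf}.

A linear matrix inequality (LMI) that certifies an enclosure of such a sum is given in~\cite{KSinf}. The log-volume of the enclosure is in general not convex in the variables of this LMI. Nevertheless, Kaminaga and Sasahara~\cite{KS} proved that its minimization has an equivalent convex form, provided that no summand is $\{0\}$ and the sum has an interior point. Their result has three parts: an optimal enclosure is determined by one positive weight per summand~\cite[Theorem 4.2]{KS}; the log-volume is convex in the logarithms of the weights, with explicit gradient and Hessian~\cite[Theorem 5.1]{KS}; and the convexity is strict once the scale of the weights is fixed~\cite[Proposition 5.2]{KS}.

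We prove all three parts by a shorter argument under the same assumptions. The objective is the log-determinant of a Kronecker product of two shape matrices. The proof in~\cite{KS} splits it into two log-determinants. It can happen that neither is strictly convex, so a further argument is needed to bring them back together. We leave the product intact and expand it as a double sum over the summands. In the diagonal terms the weights cancel, and the interior point makes the sum of these terms positive definite. The second derivative along a line is then a sum of squares that visibly cannot vanish unless the line merely rescales the weights.

The elimination of the matrix variables is also shortened. Instead of transforming the LMI by Schur complements, we write out its quadratic form and set each of its two vector arguments to zero in turn. Finally, the positive definite diagonal part shows that the minimum is attained. All of our optimality statements concern the LMI-constrained problem, and not the smallest among all enclosing matrix ellipsoids.

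\subsection*{Related Work}

For ordinary ellipsoids, the weighted family of enclosures and the convexity of its log-volume appear in~\cite{DWP}, and the LMI approach appears in~\cite[Sec. 3.7.4]{BEFB}. Apart from~\cite{KS}, the closest work is the earlier paper~\cite{KSmm} by the same authors. It fixes the center in advance and obtains the bounds on the shape matrices that we derive for a free center~\cite[Corollary 5]{KSmm}. It also uses the double-sum expansion to prove that sublevel sets are compact, assuming a uniform positive lower bound on the Kronecker product~\cite[Assumption 8, Lemma 12]{KSmm}. The expansion and our attainment argument are thus due to that work. What we add is that the diagonal terms supply the assumed lower bound and yield strict convexity directly.

The convexity of $x\mapsto\logdet\sum_j e^{x_j}A_j$, for positive semidefinite $A_j$ with a positive definite sum, is well known. It follows from the Cauchy--Binet formula or from mixed discriminants, together with H\"older's inequality~\cite{Barthe,NT}, and also from geodesic convexity~\cite{SH}. Strict convexity on the hyperplane $\sum_jx_j=0$, under further conditions on the $A_j$, is central to~\cite{GS}; see~\cite[Theorem 2.1]{Barvinok} for the positive definite case. The square that we complete is the familiar formula for a matrix-valued variance, whose nonnegativity is an instance of Kadison's inequality~\cite{Kadison}. None of these results is invoked in our proofs.

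\subsection*{Notation and Organization}

We largely keep the notation of~\cite{KS}. The nonnegative and positive orthants are $\mathbb{R}_+^n$ and $\mathbb{R}_{++}^n$, and $\mathbb{S}_{++}^n$ is the cone of symmetric positive definite $n\times n$ matrices. The symbols $\succeq$, $\otimes$, and $\bigoplus$ stand for the semidefinite order, the Kronecker product, and the Minkowski sum. We write $\norm{x}_A^2=x^\top Ax$, $\vect X$ for the stacked columns of $X$, $\diag_k(A_k)$ for a block diagonal matrix, $\delta_{kl}$ for the Kronecker delta, and $\mathbf{1}$ for the all-ones vector. Exponentials of vectors are taken entrywise. The indices $k$ and $l$ run from $1$ to $K$.

Section~\ref{sec:pre} collects definitions and elementary facts. Section~\ref{sec:prob} states the problem and identifies the positive definite diagonal part. Section~\ref{sec:param} removes the matrix variables, and Section~\ref{sec:opt} proves convexity and compares the argument with earlier ones. Section~\ref{sec:conclusion} summarizes the proof.

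\section{PRELIMINARIES}\label{sec:pre}
\subsection{Matrix Ellipsoids and the Volume Criterion}

For $C\in\mathbb{R}^{q\times r}$, $Q\in\mathbb{S}_{++}^q$, and $R\in\mathbb{S}_{++}^r$, the matrix ellipsoid with center $C$ and shape matrices $Q$ and $R$ is
\[
  \el(C,Q,R)\coloneqq\{X\mid (X-C)^\top Q^{-1}(X-C)\preceq R\}.
\]
It is the image of the spectral-norm unit ball under $Z\mapsto C+Q^{1/2}ZR^{1/2}$. Its volume is therefore a fixed multiple of $\exp(\Psi(Q,R)/2)$, where
\begin{equation}\label{e:Psi}
\begin{aligned}
  \Psi(Q,R)&\coloneqq\logdet(R\otimes Q)\\
  &=q\logdet R+r\logdet Q.
\end{aligned}
\end{equation}
In LMI conditions, the ellipsoid is encoded by the matrix
\[
  \Pi(C,Q,R)\coloneqq\mat{R-C^\top Q^{-1}C&C^\top Q^{-1}\\Q^{-1}C&-Q^{-1}},
\]
whose quadratic form is
\begin{equation}\label{e:Pi}
  \mat{z\\x}^\top\Pi(C,Q,R)\mat{z\\x}=z^\top Rz-\norm{x-Cz}_{Q^{-1}}^2.
\end{equation}

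\subsection{Elementary Matrix Facts}

We use the usual rules for Kronecker products. In particular, $\vect(AXB)=(B^\top\otimes A)\vect X$, and for square $A$ and $B$ the eigenvalues of $A\otimes B$ are the pairwise products of their eigenvalues. If $A\succeq B\succ0$, then $\det A\ge\det B$, with equality only for $A=B$. If $A\succ0$, $V\succeq0$, and $V\ne0$, then $\tr(AV)>0$. Along a smooth curve of positive definite matrices,
\begin{equation}\label{e:diff}
  (\logdet A)'=\tr(A^{-1}A'),\quad (A^{-1})'=-A^{-1}A'A^{-1}.
\end{equation}

\section{PROBLEM FORMULATION}\label{sec:prob}
\subsection{Setting and Standing Assumption}

The data are $C_k\in\mathbb{R}^{q_k\times r_k}$, $Q_k\in\mathbb{S}_{++}^{q_k}$, $R_k\in\mathbb{S}_{++}^{r_k}$, $F_k\in\mathbb{R}^{q\times q_k}$, and $G_k\in\mathbb{R}^{r_k\times r}$. The set to be enclosed is
\[
  \mathcal{T}\coloneqq\bigoplus_{k}F_k\,\el(C_k,Q_k,R_k)\,G_k\subseteq\mathbb{R}^{q\times r}.
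\]
Our only hypothesis is that of~\cite{KS}.

\begin{ass}\label{ass}
No $F_k$ and no $G_k$ is zero, and $\mathcal{T}$ has an interior point.
\end{ass}

The matrices $\tQ_k\coloneqq F_kQ_kF_k^\top$ and $\tR_k\coloneqq G_k^\top R_kG_k$ are then positive semidefinite and nonzero. The candidate enclosures have center $\bar C\coloneqq\sum_kF_kC_kG_k$ and shape matrices
\[
  Q(\alpha)\coloneqq\sum_k\alpha_k^{-1}\tQ_k,\qquad
  R(\alpha)\coloneqq\sum_k\alpha_k\tR_k,
\]
where $\alpha\in\mathbb{R}_{++}^K$. We also use $R(\alpha)$ for $\alpha\in\mathbb{R}_+^K$. In the expansion
\begin{equation}\label{e:double}
  R(\alpha)\otimes Q(\alpha)=\sum_{k,l}\frac{\alpha_k}{\alpha_l}\,\tR_k\otimes\tQ_l,
\end{equation}
the terms with $k=l$ add up to the constant matrix
\[
  W\coloneqq\sum_k\tR_k\otimes\tQ_k.
\]
The interior point enters the proof only through the following lemma.

\begin{lem}\label{lem:W}
Under Assumption~\ref{ass}, $W\succ0$. Consequently, $Q(\alpha)\succ0$ and $R(\alpha)\succ0$ for all $\alpha\in\mathbb{R}_{++}^K$.
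\end{lem}
\begin{proof}
The image of $L=[G_1^\top\otimes F_1\ \cdots\ G_K^\top\otimes F_K]$ contains $\vect\mathcal{T}$, which has an interior point. Hence $L$ has full row rank, and $W=L\diag_k(R_k\otimes Q_k)L^\top\succ0$. By~\eqref{e:double}, $R(\alpha)\otimes Q(\alpha)\succeq W$, so neither of its positive semidefinite factors is singular.
\end{proof}

\subsection{Volume Minimization Under the LMI Condition}

Put $F=[F_1\ \cdots\ F_K]$, and let $U_k$ be the matrix that extracts $x_k\in\mathbb{R}^{q_k}$ from a stacked vector $x=(x_1,\dots,x_K)$. The sufficient condition for $\mathcal{T}\subseteq\el(C,Q,R)$ used in~\cite{KSinf,KS} is
\begin{multline}\label{e:LMI}
  \mat{I_r&0\\0&F}^\top\Pi(C,Q,R)\mat{I_r&0\\0&F}\\
  \succeq\sum_k\alpha_k\mat{G_k&0\\0&U_k}^\top\Pi(C_k,Q_k,R_k)\mat{G_k&0\\0&U_k}
\end{multline}
for some $\alpha\in\mathbb{R}_+^K$. The problem under study is
\begin{equation}\label{prb:LMI}
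  \min_{\substack{C\in\mathbb{R}^{q\times r},\ Q\in\mathbb{S}_{++}^q,\\
  R\in\mathbb{S}_{++}^r,\ \alpha\in\mathbb{R}_+^K}}\Psi(Q,R)\quad\st\quad\eqref{e:LMI}.
\end{equation}
Let $\mathcal{F}\coloneqq\{\beta\in\mathbb{R}^K\mid\mathbf{1}^\top\beta=0\}$, and define $g(\beta)\coloneqq\Psi(Q(e^\beta),R(e^\beta))$ for $\beta\in\mathbb{R}^K$. The main result of~\cite{KS}, which the next two sections prove, is that under Assumption~\ref{ass} the problem
\begin{equation}\label{prb:beta}
  \min_{\beta\in\mathcal{F}}\ g(\beta)
\end{equation}
is equivalent to~\eqref{prb:LMI} and is strictly convex.

\section{PARAMETERIZATION BY SCALAR WEIGHTS}\label{sec:param}

We first solve~\eqref{prb:LMI} for fixed weights. The following statement contains~\cite[Theorem 4.2]{KS}.

\begin{thm}\label{thm:param}
Under Assumption~\ref{ass}, $(\bar C,Q(\alpha),R(\alpha),\alpha)$ is feasible for~\eqref{prb:LMI} whenever $\alpha\in\mathbb{R}_{++}^K$. Conversely, every feasible $(C,Q,R,\alpha)$ satisfies $\alpha\in\mathbb{R}_{++}^K$ and
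\begin{equation}\label{e:lower}
  \Psi(Q,R)\ge\Psi(Q(\alpha),R(\alpha)),
\end{equation}
with equality only if $(C,Q,R)=(\bar C,Q(\alpha),R(\alpha))$.
\end{thm}
\begin{proof}
Let $D=\diag_k(\alpha_kQ_k^{-1})$. Evaluate~\eqref{e:LMI} on a vector $(z,x)$, and write $x_k=w_k+C_kG_kz$. By~\eqref{e:Pi}, the LMI says exactly that, for all $z$ and $w=(w_1,\dots,w_K)$,
\begin{equation}\label{e:form}
  \norm{Fw+(\bar C-C)z}_{Q^{-1}}^2\le z^\top(R-R(\alpha))z+w^\top Dw.
\end{equation}
For $\alpha\in\mathbb{R}_{++}^K$, put $N=Q^{-1/2}FD^{-1/2}$. Since $N^\top N\preceq I$ is equivalent to $NN^\top\preceq I$, and $FD^{-1}F^\top=Q(\alpha)$,
\begin{equation}\label{e:transpose}
  F^\top Q^{-1}F\preceq D\iff Q(\alpha)\preceq Q.
\end{equation}
At $(C,Q,R)=(\bar C,Q(\alpha),R(\alpha))$, which is admissible by Lemma~\ref{lem:W}, condition~\eqref{e:form} is the left side of~\eqref{e:transpose}. This point is therefore feasible.

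Now let $(C,Q,R,\alpha)$ be feasible. Setting $z=0$ in~\eqref{e:form} gives $F^\top Q^{-1}F\preceq D$. The $k$th diagonal block forces $\alpha_k>0$ because $F_k\ne0$, and so $Q\succeq Q(\alpha)$ by~\eqref{e:transpose}. Setting $w=0$ gives
\[
  R-R(\alpha)\succeq(\bar C-C)^\top Q^{-1}(\bar C-C)\succeq0.
\]
Thus~\eqref{e:lower} follows from~\eqref{e:Psi}. Equality requires $Q=Q(\alpha)$ and $R=R(\alpha)$, and the last display then gives $C=\bar C$.
\end{proof}

\emph{Remark (Containment):} The sufficiency of~\eqref{e:LMI} can also be read from~\eqref{e:form}. For $X=\sum_kF_kX_kG_k$ with $X_k\in\el(C_k,Q_k,R_k)$, choose $w_k=(X_k-C_k)G_kz$. Then $w^\top Dw\le z^\top R(\alpha)z$, and~\eqref{e:form} gives $\norm{(X-C)z}_{Q^{-1}}^2\le z^\top Rz$ for all $z$. Hence $X\in\el(C,Q,R)$.

\section{THE OPTIMAL MATRIX ELLIPSOID}\label{sec:opt}
\subsection{Convexity by Completing a Square}

By~\eqref{e:double}, $g(\beta)=\logdet M(\beta)$, where
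\begin{equation}\label{e:M}
  M(\beta)=\sum_{k,l}M_{kl},\qquad M_{kl}\coloneqq e^{\beta_k-\beta_l}\,\tR_k\otimes\tQ_l.
\end{equation}
Each $M_{kl}$ is positive semidefinite and nonzero, and $\sum_kM_{kk}=W\succ0$. Only differences of the $\beta_k$ occur in~\eqref{e:M}. Thus $g$ is constant in the direction $\mathbf{1}$, and $\nabla g(\beta)\in\mathcal{F}$ for every $\beta$. Together with this observation, the next theorem covers~\cite[Theorem 5.1, Proposition 5.2]{KS}.

\begin{thm}\label{thm:convex}
Under Assumption~\ref{ass}, the Hessian $H$ of $g$ at any $\beta\in\mathbb{R}^K$ satisfies $v^\top Hv>0$ for every $v$ that is not a multiple of $\mathbf{1}$. The function $g$ is convex on $\mathbb{R}^K$ and strictly convex on $\mathcal{F}$. Its derivatives are
\begin{align}
  \partial g/\partial\beta_k&=q\tr A_k-r\tr B_k,\label{e:grad}\\
  H_{kl}&=\delta_{kl}(q\tr A_k+r\tr B_k)\nonumber\\
  &\quad-q\tr(A_kA_l)-r\tr(B_kB_l),\label{e:hess}
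\end{align}
where $A_k=e^{\beta_k}R(e^\beta)^{-1}\tR_k$ and $B_k=e^{-\beta_k}Q(e^\beta)^{-1}\tQ_k$.
\end{thm}
\begin{proof}
Let $v$ not be a multiple of $\mathbf{1}$, so that the numbers $d_{kl}=v_k-v_l$ are not all zero. At $t=0$, the curve $t\mapsto M(\beta+tv)$ has value $M$ and derivatives $M'=\sum_{k,l}d_{kl}M_{kl}$ and $M''=\sum_{k,l}d_{kl}^2M_{kl}$. By~\eqref{e:diff},
\[
  v^\top Hv=\tr(M^{-1}V),\qquad V\coloneqq M''-M'M^{-1}M'.
\]
With $S=M^{-1}M'$, completing the square gives
\begin{equation}\label{e:square}
  V=\sum_{k,l}(d_{kl}I-S)^\top M_{kl}\,(d_{kl}I-S).
\end{equation}
Indeed, the sum expands to $M''-M'S-S^\top M'+S^\top MS$, and each of the three products equals $M'M^{-1}M'$.

All terms of~\eqref{e:square} are positive semidefinite. If $S\ne0$, those with $k=l$ add up to $S^\top WS\ne0$. If $S=0$, some term $d_{kl}^2M_{kl}$ is nonzero. In both cases $V\succeq0$ and $V\ne0$, so $v^\top Hv>0$. As $g$ is constant in the direction $\mathbf{1}$, and $\mathcal{F}$ contains no nonzero multiple of $\mathbf{1}$, both convexity claims follow.

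Finally, applying~\eqref{e:diff} to~\eqref{e:Psi} gives~\eqref{e:grad}. The rule for the inverse gives $\partial A_k/\partial\beta_l=\delta_{kl}A_k-A_lA_k$ and $\partial B_k/\partial\beta_l=B_lB_k-\delta_{kl}B_k$, and hence~\eqref{e:hess}.
\end{proof}

Every $\alpha\in\mathbb{R}_{++}^K$ can be written uniquely as $ae^\beta$ with $a>0$ and $\beta\in\mathcal{F}$, and then $\Psi(Q(\alpha),R(\alpha))=g(\beta)$. By Theorem~\ref{thm:param}, problems~\eqref{prb:LMI} and~\eqref{prb:beta} therefore have the same infimum, and the solutions of~\eqref{prb:LMI} are precisely the points
\begin{equation}\label{e:solutions}
  (\bar C,Q(\alpha),R(\alpha),\alpha),\qquad\alpha=ae^{\beta^\star},\quad a>0,
\end{equation}
where $\beta^\star$ solves~\eqref{prb:beta}. This completes the proof of the convex reformulation.

The following supplement is not part of the result of~\cite{KS}. Its proof adapts~\cite[Lemma 12]{KSmm}, with $W$ in place of the lower bound assumed there.

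\begin{prp}\label{prp:exist}
Under Assumption~\ref{ass}, problem~\eqref{prb:beta} has exactly one solution. The minimum in~\eqref{prb:LMI} is attained, and all minimizers describe the same matrix ellipsoid.
\end{prp}
\begin{proof}
For $k\ne l$ we have $M(\beta)\succeq W+M_{kl}$. Since $\det(I+A)\ge\tr A$ for $A\succeq0$,
\[
  e^{g(\beta)}\ge e^{\beta_k-\beta_l}\det W\cdot\tr\bigl(W^{-1}(\tR_k\otimes\tQ_l)\bigr),
\]
and the trace is positive. All differences $\beta_k-\beta_l$ are thus bounded on each sublevel set of $g$, so the sublevel sets in $\mathcal{F}$ are compact. A minimizer exists, and Theorem~\ref{thm:convex} makes it unique. The factor $a$ in~\eqref{e:solutions} replaces $(Q,R)$ by $(Q/a,aR)$, which leaves the ellipsoid unchanged.
\end{proof}

\subsection{Comparison With Earlier Proofs}

To remove the matrix variables, the proof in~\cite{KS} first characterizes the whole feasible set, using a $3\times3$ block matrix and two Schur complements~\cite[Lemma 4.1]{KS}. We bypass that auxiliary characterization, since the cases $z=0$ and $w=0$ of~\eqref{e:form} already determine the optimum, including its center. The positivity of the weights, the monotonicity of the determinant, and the routine differentiation are handled as in~\cite{KS}.

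The larger saving is in the convexity argument. In~\cite{KS}, the Hessian of each of the two log-determinants is rewritten as a weighted graph Laplacian. Strictness is then proved separately. The edge weights are expressed through Frobenius norms, vanishing weights are converted into orthogonality relations, and two indices selected from a null vector are used to build a rank-one functional that annihilates $\mathcal{T}$. Here, these steps are replaced by~\eqref{e:square} and the two cases $S\ne0$ and $S=0$. The only input is Lemma~\ref{lem:W}, which also takes the place of the rank conditions in~\cite[Lemma 3.2]{KS}.

For convexity alone, applying~\cite{Barthe,NT,SH} to each log-determinant is also quick. It does not give the full result, because strictness can fail for both terms at once. Consider the element-wise bound $|X_{ij}|\le1$ with $q,r\ge2$, written as a sum of $qr$ segments indexed by $(i,j)$. Then
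\[
  g(\beta)=q\sum_{j}\log\sum_{i}e^{\beta_{ij}}+r\sum_{i}\log\sum_{j}e^{-\beta_{ij}}.
\]
The first term is affine in every direction $v_{ij}=b_j$, and the second in every direction $v_{ij}=a_i$. Both families contain nonzero elements of $\mathcal{F}$. A termwise proof must therefore still compare the flat directions of the two terms. In our argument this example simply has $W=I_{qr}$, and~\eqref{e:square} applies as it stands.

\section{CONCLUSIONS}\label{sec:conclusion}

We have given a short proof of the convex reformulation of Kaminaga and Sasahara, for Minkowski sums with nonzero summands and an interior point. Restricting the LMI to two subspaces identifies the best center and shape for given weights. The weight-independent part of the Kronecker product is positive definite, so a single completed square shows that the Hessian is positive in every direction other than rescaling. The same matrix shows that the LMI-constrained minimum is attained, and strict convexity makes the optimal matrix ellipsoid unique.

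\end{document}
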